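# Cubic regularized subspace Newton can converge to strict saddle points

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic subspace cubic Newton (SSCN) applies a cubic regularized Newton step to $\tau$ random coordinates out of $n$. It interpolates between coordinate descent and the full cubic Newton method, and both of these avoid non-degenerate saddle points from a random initialization. We ask whether SSCN inherits this property, and show that it does not. For every $\tau\le n-3$ we construct a smooth coercive function on which SSCN converges to a strict saddle, from an open set of initial points and with probability arbitrarily close to one. The same function works for every bounded choice of the regularization parameters, and the saddle is non-degenerate when $n\ge2\tau+3$. Convergence to a strict saddle also occurs for a quartic polynomial in five variables. In contrast, for $\tau=n-1$ the method almost surely avoids all strict saddles, unless it starts at one. For arbitrary $\tau$, we give two conditions on the Hessian, either of which guarantees that a non-degenerate saddle is avoided.

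## 1 INTRODUCTION

We consider the problem $\min_{x\in\mathbb R^n}f(x)$ for a smooth non-convex function $f$. When $n$ is large, it is common to update only a random set $S_k$ of $\tau$ coordinates at a time. Coordinate descent (CD) uses the step $-\eta\nabla f(x_k)_{S_k}$. The SSCN method of Hanzely et al. (2020) also uses the corresponding block of the Hessian:
$$x_{k+1}=x_k-\big(\nabla^2f(x_k)_{S_k}+\mu_kI\big)^{-1}\nabla f(x_k)_{S_k},$$
where $\mu_k$ is determined by cubic regularization.

Zhao, Lucchi and Doikov (2025) proved that, for fixed $\tau$, SSCN finds first-order stationary points at a rate that interpolates between CD and cubic Newton. For second-order stationarity they let $\tau$ vary adaptively. This leaves open what the fixed-size method does at a saddle whose negative curvature cannot be seen in any $\tau$ coordinates.

One would expect it to escape. CD sees no curvature at all, yet random initialization is enough for it to avoid non-degenerate saddles. We show that adding partial second-order information can destroy this property. Our contributions are as follows.

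- **Convergence to saddles:** for all $\tau\le n-3$, a strict saddle can attract SSCN from an open set. For $\tau\le(n-3)/2$ it can be non-degenerate, so that CD and cubic Newton both avoid it (Theorem 4.1).
- **Avoidance guarantees:** a non-degenerate saddle is avoided if its Hessian is irreducible, or if its $\tau\times\tau$ principal submatrices are non-singular (Theorem 4.3). Consequently, $\tau=n-1$ avoids every strict saddle. This decides the question for all subspace sizes except $n-2$.
- **An explicit example:** a quartic polynomial in five variables traps SSCN with $\tau=1$ (Proposition 5.1).

**Table 1.** Almost sure avoidance from a random initialization.

| Method | # Coord. | Avoids strict saddles? |
|---|---|---|
| Cubic Newton (Nesterov and Polyak, 2006) | $n$ | ✓ all |
| CD (Chen et al., 2025; Remark C.1) | any | ✓ non-degenerate ones |
| SSCN, **Corollary 4.4** | $n-1$ | ✓ all |
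| SSCN, **Theorem 4.1** | $\le n-3$ | ✗ |
| SSCN, **Theorem 4.1** | $\le(n-3)/2$ | ✗ even non-degenerate ones |

## 2 RELATED WORK

**Subspace Newton.** Hanzely et al. (2020) analyzed SSCN on convex functions. The second-order guarantee of Zhao et al. (2025) requires the sampled Hessian to approximate the full one. Cartis et al. (2025) obtain such guarantees for Gaussian sketches, under conditions that tie the sketch size to the rank and spectrum of the Hessian. In both works, the subspace model detects the negative curvature. Our results concern saddles where no block detects it.

**Saddle avoidance.** Lee et al. (2019) proved avoidance for gradient descent and cyclic CD. For randomized CD, Chen et al. (2021) treat non-degenerate saddles from any non-saddle initial point. They use random step sizes and a coupling assumption, which holds when the Hessian has no zero off-diagonal entry. Chen et al. (2025) remove these two requirements for almost every initial point. Theorem 4.3 gives counterparts of both results for SSCN, whose update need not be invertible or Lipschitz. As in these works, we use the decrease of the Hessian's quadratic form along the linearized method. Recent frameworks for non-autonomous and stochastic iterations are due to Muşat and Boumal (2026) and Qiu et al. (2026).

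**Counterexamples.** Powell (1973) and Bolte and Pauwels (2020) showed that exact coordinate minimization can fail to converge. Muşat and Boumal (2026, Remark 2.7) note that a product of unstable linear maps can vanish. We make such a product occur infinitely often within a monotone method with uniform sampling. Stabilization by time-varying feedback is an old idea in control (Brockett, 1999). Our construction uses the matrix $I-\frac1\tau\mathbf 1\mathbf 1^\top$, a standard indefinite matrix whose $\tau\times\tau$ principal submatrices are positive semidefinite (Blekherman et al., 2022).

## 3 ALGORITHM

### 3.1 Notation and setting

Unless stated otherwise, $f$ is bounded below, with $L_1$-Lipschitz gradient and $L_2$-Lipschitz Hessian. Norms are Euclidean or spectral. A *block* is a set $S\subset\{1,\dots,n\}$ of size $\tau$. We write $g_S$ and $H_S$ for the corresponding subvector and principal submatrix, and identify $\mathbb R^S$ with the vectors supported on $S$.

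A critical point with Hessian $H$ is a *strict saddle* if $\lambda_{\min}(H)<0$, and is *non-degenerate* if $H$ is invertible. A strict saddle is *hidden* if $H_S\succeq0$ for every block $S$. The matrix $H$ is *irreducible* if no permutation of the coordinates makes it block diagonal with two non-empty parts.

### 3.2 Stochastic subspace cubic Newton

At iteration $k$, SSCN draws a block $S=S_k$ uniformly and independently of the past. With $x=x_k$ and a parameter $M=M_k>0$, it sets $x_{k+1}=x+h$, where $h$ is a global minimizer over $\mathbb R^S$ of
$$m(h)=f(x)+\langle\nabla f(x),h\rangle+\tfrac12\langle\nabla^2f(x)h,h\rangle+\tfrac M6\|h\|^3 .$$
Ties are broken by a fixed Borel rule, and we write $T_Sx=x+h$.

We use two standard facts (Nesterov and Polyak, 2006; Zhao et al., 2025, Appendix A). Every global minimizer satisfies
$$\big(\nabla^2f(x)_S+\mu I\big)h=-\nabla f(x)_S,\qquad \nabla^2f(x)_S+\mu I\succeq0,\qquad\mu=\tfrac M2\|h\|.\tag{1}$$
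If $M\ge L_2$, then also
$$f(x+h)\le m(h)\le f(x)-\tfrac M{12}\|h\|^3.\tag{2}$$
These imply that only hidden saddles matter.

**Lemma 3.1.** *Let $M_k\equiv M\ge L_2$. Almost surely, every accumulation point $\bar x$ of the iterates is critical and satisfies $\nabla^2f(\bar x)_S\succeq0$ for all blocks $S$. If $\bar x$ is non-degenerate, then $x_k\to\bar x$.*

All proofs are given in the appendix.

## 4 CONVERGENCE ANALYSIS

### 4.1 Convergence to a strict saddle

**Theorem 4.1.** *Let $1\le\tau\le n-3$. There is a coercive $f\in C^\infty(\mathbb R^n)$, with Lipschitz gradient and Hessian, such that:*

1. *The origin is a strict saddle, with $\lambda_{\min}(\nabla^2f(0))=-1/\tau$. It is non-degenerate if $n\ge2\tau+3$.*
2. *For all $\bar M,\delta>0$ there is a non-empty open set $U$ such that, for every $x_0\in U$ and every rule choosing $M_k\in(0,\bar M]$ from the past and $S_k$,*
$$\mathbb P(x_k\to0)\ge1-\delta .$$

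**Remark 4.2.** A Gaussian initialization therefore fails with positive probability. This probability can be made close to one. For $\bar x\in U$, the function $\rho^3f(\bar x+x/\rho)$ has the same $L_2$ and the same SSCN iterates up to scaling, and the rescaled set $U$ contains any given ball once $\rho$ is large.

The theorem also holds for deterministic schedules $\tau_k\le\tau$ that eventually equal $\tau$. An example is an exponential schedule capped at $n-3$.

**The construction.** Let $p=\tau+1$ if $n\ge2\tau+3$, and $p=1$ otherwise. Write $x=(y,w)$, where $y\in\mathbb R^p$ is called the *clock*. Split $w=(u,z,v)$, with $u=(u_0,\dots,u_\tau)$, $z\in\mathbb R$, and $v$ holding the remaining $n-p-\tau-2\ge0$ coordinates. Near the origin we take
$$f(y,w)=\phi(y)+\tfrac12\langle K(y_1)w,w\rangle,\tag{3}$$
where $\phi(y)=y^3/3$ if $p=1$, and $\phi(y)=\frac{p+1}2\|y\|^2-\frac12(\sum_iy_i)^2$ otherwise. The symmetric matrix $K(t)$ is defined by
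$$\langle K(t)w,w\rangle=\|u\|^2-\tfrac1\tau\Big(\sum_iu_i\Big)^2+a(t)^2(u_0^2+u_1^2)+(z+b(t)u_1)^2+\|v\|^2.\tag{4}$$
The functions $a,b$ are smooth and vanish to infinite order at $0$.

Let $R=\{u_2,\dots,u_\tau\}$, a set of $\tau-1$ coordinates. Minimizing (4) over $R$ gives $u_i=u_0+u_1$ for $i\ge2$, and leaves
$$-2u_0u_1+a^2(u_0^2+u_1^2)+(z+bu_1)^2+\|v\|^2 .$$
Hence exact minimization over $R$ and one further coordinate acts on that coordinate by
$$u_1\leftarrow\frac{u_0-bz}{a^2+b^2},\qquad z\leftarrow-bu_1,\qquad u_0\leftarrow\frac{u_1}{a^2},\qquad v_i\leftarrow0.\tag{5}$$

As the clock decreases, we let $(a,b)$ pass through the values $(\epsilon,0)$, $(\epsilon,\epsilon)$ and $(\epsilon,-\epsilon)$. Updating $u_1$, then $z$, then $u_1$ in these three phases gives
$$u_1=\frac{u_0}{\epsilon^2},\qquad z=-\frac{u_0}{\epsilon},\qquad u_1=\frac{u_0+\epsilon z}{2\epsilon^2}=0.\tag{6}$$
Updating $u_0$, $z$ and $v$ then gives $w=0$, whatever its initial value. We call this sequence a *reset*. It is consistent with monotonicity, because the decrease of $\phi$ pays for the changes of $K$.

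SSCN agrees with (5) up to errors quadratic in $w$, so a reset essentially squares $\|w\|$. Resets are rare, but they occur with positive frequency. The resulting doubly exponential decay outweighs all the growth between them.

### 4.2 When saddles are avoided

The Hessian of (3) at the origin is reducible and has singular $\tau\times\tau$ blocks. For a non-degenerate saddle and $M>2L_2$, both features are necessary.

**Theorem 4.3.** *Let $M_k\equiv M$, let $\tau$ be arbitrary, and let $x^*$ be a non-degenerate strict saddle with Hessian $H$. Then $\mathbb P(x_k\to x^*)=0$ in each of the following cases:*

*(a) $H$ is irreducible, $M>L_2$, and $x_0\ne x^*$.*

*(b) $H_S$ is non-singular for every block $S$, $M>2L_2$, and $x_0$ has a density.*

Case (a) needs no random initialization. When only one coordinate is left out, it covers every hidden saddle.

**Corollary 4.4.** *Let $\tau=n-1$ and $M_k\equiv M>L_2$. If $x_0$ is not a strict saddle, then almost surely every accumulation point of SSCN is a second-order stationary point.*

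For smaller $\tau$, case (b) shows that an arbitrarily small random change of the objective restores avoidance.

**Corollary 4.5.** *Let $M_k\equiv M>2L_2$ and let $x_0$ have a density. For almost every $(g,\gamma)\in\mathbb R^n\times(0,\infty)$, SSCN applied to $f(x)+\langle g,x\rangle+\frac\gamma2\|x\|^2$ converges almost surely to a local minimizer of that function.*

## 5 A QUARTIC EXAMPLE

The oscillating functions $a$ and $b$ are not essential to the phenomenon. The required change of sign can come from the usual zigzag of a coordinate method. With $s=y_1+y_2$, define on $\mathbb R^5$
$$P=\tfrac12(y_1^2+y_1y_2+y_2^2)+\tfrac12(u^2+v^2)-2uv+szu+\tfrac1{16}s^2z^2+\tfrac14(u^4+v^4+z^4).$$
This polynomial is coercive, since $szu+s^2z^2/16\ge-4u^2$. The origin is a strict saddle, with Hessian eigenvalues $-1,0,\frac12,\frac32,3$.

**Proposition 5.1.** *Conclusion 2 of Theorem 4.1 holds for $f=P$ and $\tau=1$.*

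The trapped iterates stay near the origin. Thus $P$ can be modified outside a ball to satisfy the global Lipschitz assumptions.

## 6 LIMITATIONS

We do not settle the case $\tau=n-2$. We also do not know whether a non-degenerate saddle can attract SSCN when $(n-3)/2<\tau\le n-2$. Our avoidance results give no rate. The counterexamples are non-generic by Corollary 4.5, and the basins we certify are very small before rescaling. We make no claim about how often this behavior occurs in practice.

Theorem 4.1 concerns bounded $M_k$, so it does not cover regularization that grows as the gradient vanishes. It is also consistent with the adaptive scheme of Zhao et al. (2025). With bounded constants $c_k$, their sampling rule forces $\tau_k=n$ eventually along any sequence converging to a strict saddle.

## 7 CONCLUSION

SSCN can be attracted to saddles that both coordinate descent and cubic Newton avoid. Leaving out one coordinate preserves convergence to second-order stationary points, while leaving out three can destroy it. With $M>2L_2$ and random initialization, a non-degenerate saddle can cause this failure only if its Hessian is reducible and has a singular block.

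# APPENDIX

The letters $c,C$ denote positive constants that may change from line to line. We repeatedly use the following observation. If a block $S_k^\circ$ is determined by the past before $S_k$ is drawn, then the events $\{S_k=S_k^\circ\}$ are independent, each with probability $\pi=\binom n\tau^{-1}$.

## A PROOF OF AUXILIARY LEMMAS

*Proof of Lemma 3.1.* Condition on $x_0$. By (2),
$$\mathbb E\sum_k\pi\sum_S\|T_Sx_k-x_k\|^3\le\tfrac{12}M\big(f(x_0)-\inf f\big).$$
So almost surely $\|T_Sx_k-x_k\|\to0$ for every $S$. Passing to the limit in (1) proves the first claim.

A non-degenerate critical point $\bar x$ is isolated. If the iterates accumulated at $\bar x$ without converging, they would visit a small closed annulus around $\bar x$ infinitely often, because the steps tend to zero. This would give a non-critical accumulation point. ∎

For a finite sequence of blocks $\omega$, called a *word*, let $T_\omega$ apply the corresponding steps in order.

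**Lemma A.1.** *Let $M_k\equiv M\ge L_2$, and let $0$ be a non-degenerate critical point with $f(0)=0$. Call $x$ "$N$-safe" if $f(T_\omega x)\ge0$ for all words of length at most $N$.*

*(i) Every $1$-safe $x$ near $0$ satisfies $c\|x\|^2\le f(x)\le C\|x\|^2$.*

*(ii) Almost surely on $\{x_k\to0\}$, the convergence is geometric, and for every $N$ the point $x_k$ is $N$-safe for all large $k$.*

*Proof.* (i) The upper bound is Taylor's theorem. By non-degeneracy, some block has $\|\nabla f(x)_S\|\ge c\|x\|$. Evaluate the model at $-\eta\nabla f(x)_S$, with $\eta$ a small constant. Then (2) gives
$$f(T_Sx)\le f(x)-c\|x\|^2.\tag{7}$$
The left side is non-negative when $x$ is $1$-safe.

(ii) By monotonicity, $x_k\to0$ implies the event $E=\{f(x_k)\ge0\text{ for all }k\}$. If $x_k$ is not $N$-safe, the conditional probability of $E$ given the past is at most $1-\pi^N$. By Lévy's zero–one law, this conditional probability tends to $1$ almost surely on $E$. This proves the second claim.

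For large $k$, part (i) and (7) now show that drawing the best block reduces $f$ by a constant factor. This happens with frequency at least $\pi$. Hence $f(x_k)$, and with it $\|x_k\|$, decays geometrically. ∎

## B CONVERGENCE TO A STRICT SADDLE

### B.1 The objective function

Let $\Lambda=2p$, and define the intervals $I_j=[\Lambda^{-3j-2},\Lambda^{-3j}]$ for $j\ge0$. With $\epsilon_\ell=e^{-\ell^2}$, set
$$(a,b)=(\epsilon_\ell,0)\text{ on }I_{3\ell},\qquad(\epsilon_\ell,\epsilon_\ell)\text{ on }I_{3\ell+1},\qquad(\epsilon_\ell,-\epsilon_\ell)\text{ on }I_{3\ell+2}.$$
Across each gap, interpolate with a rescaled copy of one smooth monotone step function. Put $(a,b)=(1,0)$ for $t\ge1$ and $(a,b)=(0,0)$ for $t\le0$.

Between $I_{3\ell+3}$ and $I_{3\ell}$, the derivatives of order $r$ are $O(e^{-\ell^2}\Lambda^{9\ell r})$. So $a$ and $b$ are smooth and vanish to infinite order at $0$.

Let $F$ be the right side of (3). Let $\chi$ be smooth, compactly supported and equal to $1$ near $[-1,1]^n$, and define
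$$f=\chi F+(1-\chi)\|x\|^2 .$$
This function is smooth and coercive, with bounded second and third derivatives. The origin is critical, and
$$\nabla^2f(0)=\nabla^2\phi(0)\oplus\big(I_{\tau+1}-\tfrac1\tau\mathbf 1\mathbf 1^\top\big)\oplus I .$$
The middle matrix has eigenvalues $1$ and $-1/\tau$. The first is $0$ if $p=1$, and is $(p+1)I-\mathbf 1\mathbf 1^\top\succeq I$ otherwise. This proves conclusion 1.

**Lemma B.1.** *For a small constant $c_0\in(0,1)$, the function $\lambda(t)=c_0a(t)^2$ has the following properties on $(0,1]$. Every principal submatrix of $K(t)$ of order at most $\tau$ is $\succeq\lambda(t)I$, and*
$$\lambda(t)\le t/2,\qquad\log(1/\lambda(t))\le C(1+\log^2t).\tag{8}$$

*Proof.* Let $u\neq 0$ have at most $\tau$ non-zero entries. By Cauchy–Schwarz, $\|u\|^2-\frac1\tau(\sum u_i)^2\ge0$. Equality requires exactly $\tau$ non-zero entries, in which case $(u_0,u_1)\ne0$. By compactness,
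$$\|u\|^2-\tfrac1\tau\Big(\sum u_i\Big)^2+u_0^2+u_1^2\ge c\|u\|^2 .$$
Since $a,|b|\le1$, the form (4) is at least $ca^2\|w\|^2$ on vectors with at most $\tau$ non-zero entries. The bounds (8) follow from the definition of $a$. ∎

### B.2 One step

Fix $\bar M$. Constants now depend on $f,n,\tau,\bar M$, but not on the small radius $r_0<1$. Define
$$\mathcal Y=\{y:\ 0<\max y\le r_0,\ \min y\ge\max y/\Lambda\},\qquad\Omega=\{(y,w):\ y\in\mathcal Y,\ \|w\|\le\lambda(y_1)^3\}.$$
A *tick* is the following block. If $p=1$, it is $R\cup\{y\}$. If $p=\tau+1$, it consists of all clock coordinates except a smallest one. A tick never changes $u_0,u_1,z$ or $v$.

**Lemma B.2.** *For small $r_0$ there is $\theta<1$ with the following property. Let $(y^+,w^+)$ result from one step at $(y,w)\in\Omega$, with $|S|\le\tau$ and $0<M\le\bar M$. Write $\lambda=\lambda(y_1)$.*

*(i) We have $y^+\in\mathcal Y$, $\max y^+\le\max y$, $y_1^+\ge y_1/\Lambda^2$ and $\|w^+\|\le C\|w\|/\lambda$.*

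*(ii) If $S$ is a tick, then $\sum_iy_i^+\le\theta\sum_iy_i$.*

*(iii) If $S$ contains no clock coordinate, then $w^+$ is within $C\|w\|^2/\lambda^3$ of the minimizer of (4) over $w+\mathbb R^S$.*

*Proof.* Let $J$ be the clock part of $S$, and let $J'=S\setminus J$. Since $K'$ and $K''$ are bounded, equation (1) reads
$$(\nabla^2\phi_J+\mu I)h_J=-\nabla\phi_J+O(\|w\|^2+\|w\|\|h\|),$$
$$(K_{J'}+\mu I)h_{J'}=-(Kw)_{J'}+O(\|w\|\|h_J\|).$$
Both matrices on the left are $\succeq\lambda I$. For either choice of $\phi$, we have $\|(\nabla^2\phi_J+\mu I)^{-1}\nabla\phi_J\|\le Cy_1$. Therefore
$$\|h\|\le Cy_1+C(1+\|h\|)\|w\|/\lambda .$$
As $\|w\|/\lambda\le y_1^2$, for small $r_0$ we obtain $\|h\|\le Cy_1$ and $\mu\le Cy_1$. Substituting back gives $\|h_{J'}\|\le C\|w\|/\lambda$, which is the bound on $w^+$, and
$$h_J=-(\nabla^2\phi_J+\mu I)^{-1}\nabla\phi_J+O(y_1^2).$$
For the claims about $y^+$ we may assume $J\neq\emptyset$.

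If $p=1$, then $y^+=y-y^2/(2y+\mu)+O(y^2)$ with $0\le\mu\le Cy$. Hence $y/4\le y^+\le\theta y$ for some $\theta<1$ and small $r_0$. This gives (i) and (ii).

If $p=\tau+1$, put $j=p-|J|\in[1,p-1]$ and $Y=\max_{i\notin J}y_i\ge y_1/\Lambda$. Since $\mu=O(y_1)$, each updated clock coordinate becomes
$$\frac1{j+1}\sum_{i\notin J}y_i+O(y_1^2).$$
The main term lies in $[Y/p,(1-1/p)Y]$, so for small $r_0$ the new value lies in $[Y/\Lambda,Y]$. Thus $\max y^+=Y$ and $\min y^+\ge Y/\Lambda$, which proves (i). For a tick,
$$\sum y_i^+=(1+\tau/2)\min y+O(y_1^2)\le\tfrac34\sum y_i+O(y_1^2),$$
which proves (ii).

Finally, if $J=\emptyset$, then $(K_S+\mu I)h=-(Kw)_S$ exactly. So $h$ differs from the minimizing step $-K_S^{-1}(Kw)_S$ by $-\mu K_S^{-1}h$. This vector has norm at most $\bar M\|h\|^2/(2\lambda)\le C\|w\|^2/\lambda^3$. ∎

### B.3 The reset

We now fix $r_0$ as in Lemma B.2.

**Lemma B.3.** *There are a constant $N$ and a rule that, from any $(y,w)\in\Omega$, prescribes $N$ successive blocks, each determined by the past, with the following property. If these blocks are drawn and the iterates stay in $\Omega$, then the final point $(y',w')$ satisfies*
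$$\max y'\le\tfrac12\max y,\qquad\|w'\|\le\underline\lambda^{-C}\|w\|^2,$$
*where $\underline\lambda\le\frac12$ is the least value of $\lambda(y_1)$ along these iterates.*

*Proof.* Let $\ell\ge1$ be minimal with $\Lambda^{-9\ell}<y_1$. The rule is:

1. Tick until $y_1\le\Lambda^{-9\ell}$. Then use $R\cup\{u_1\}$.
2. Tick until $y_1\le\Lambda^{-9\ell-3}$. Then use $R\cup\{z\}$.
3. Tick until $y_1\le\Lambda^{-9\ell-6}$. Then use $R\cup\{u_1\}$, $R\cup\{u_0\}$, $R\cup\{z\}$, and $R\cup\{v_i\}$ for each $i$.

Initially $\sum y_i\le p\Lambda^{10-9\ell}$, and before every tick $\sum y_i>\Lambda^{-9\ell-6}$. By Lemma B.2(ii), the number of ticks is bounded by a constant. We append arbitrary fixed blocks to reach a fixed length $N$. At the end,
$$\max y'\le\Lambda^{-9\ell-5}\le\tfrac12\max y .$$

One step divides $y_1$ by at most $\Lambda^2$, so the clock cannot jump over an interval $I_j$. The three groups of ticks therefore end in $I_{3\ell}$, $I_{3\ell+1}$ and $I_{3\ell+2}$, respectively.

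By Lemma B.2(i), the $w$-component has norm at most $\underline\lambda^{-C}\|w\|$ throughout. Ticks leave $(u_0,u_1,z,v)$ unchanged. By Lemma B.2(iii), every other listed step applies the corresponding map (5) and sets $u_i=u_0+u_1$ on $R$, with error at most $\underline\lambda^{-C}\|w\|^2$.

The maps (5) have coefficients at most $1/\underline\lambda$ in absolute value, and their composition is zero by (6). Only the errors remain. The boundedly many later steps multiply them by at most $\underline\lambda^{-C}$. ∎

### B.4 Proof of Theorem 4.1

It remains to prove conclusion 2. Write $x_k=(y^k,w^k)$ and take $y^0\in(r_0/2,r_0)^p\subset\mathcal Y$. Divide time into windows of length $N$.

Let $\xi_i$ be the indicator that all blocks in window $i$ follow the rule of Lemma B.3, started at $x_{iN}$. If an iterate has left $\Omega$, prescribe a fixed block instead. The $\xi_i$ are independent Bernoulli variables with mean $\pi^N$. Put
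$$\nu_i=\xi_0+\dots+\xi_{i-1},\qquad A_i=\log(1/\|w^{iN}\|),$$
where $A_i=+\infty$ is allowed.

If $x_0,\dots,x_{k-1}\in\Omega$, then $y^k\in\mathcal Y$ and $y_1^k\ge\Lambda^{-2k}r_0/2$. By (8), this gives $\log(1/\lambda(y_1^k))\le C(k+1)^2$. Lemmas B.2(i) and B.3 therefore yield a constant $C_1$ with the following property. If $x_k\in\Omega$ for all $k<iN$ and $A_i\ge C_1(i+1)^2$, then $x_k\in\Omega$ for all $k\le(i+1)N$, and
$$A_{i+1}\ge2^{\xi_i}A_i-C_1(i+1)^2.\tag{9}$$

By the strong law of large numbers,
$$\Sigma=C_1\sum_{i\ge0}(i+1)^22^{-\nu_i}$$
is finite almost surely. Its law depends neither on $x_0$ nor on the rule for $M_k$. Choose $A$ with $\mathbb P(\Sigma\le A)\ge1-\delta$, and let
$$U=(r_0/2,r_0)^p\times\{\|w\|<e^{-A}\}.$$

Let $x_0\in U$ and suppose that $\Sigma\le A$. If (9) holds for all windows before window $i$, then
$$2^{-\nu_i}A_i\ \ge\ A_0-C_1\sum_{j<i}(j+1)^22^{-\nu_j}\ \ge\ C_1(i+1)^22^{-\nu_i}.$$
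So $A_i\ge C_1(i+1)^2$, and (9) holds for window $i$ as well. By induction, the iterates never leave $\Omega$.

Since $\Sigma<\infty$, infinitely many $\xi_i$ equal $1$. Each such window halves $\max y$, which never increases. Thus $y^k\to0$, and $\|w^k\|\le\lambda(y^k_1)^3\to0$. ∎

For the schedules of Remark 4.2, set $\xi_i=0$ in the finitely many windows that contain a smaller block. The rest of the proof is unchanged, since Lemma B.2 allows $|S|\le\tau$.

## C AVOIDANCE OF SADDLES

Normalize $x^*=0$ and $f(0)=0$, and let $q(d)=\langle Hd,d\rangle$. By Lemma 3.1 we may assume that the saddle is hidden. In particular, $\tau<n$.

### C.1 Proof of Theorem 4.3(a)

**The saddle is never hit exactly.** By (1) and the Lipschitz continuity of the Hessian,
$$\|\nabla f(x+h)_S\|\ge\tfrac12(M-L_2)\|h\|^2 .$$
So $x+h=0$ forces $h=0$. Hence $x_k\ne0$ for all $k$.

**Rescaling.** Suppose that $\mathbb P(x_k\to0)>0$, and fix a convergent trajectory satisfying Lemma A.1(ii). For each word $\omega$, the point $T_\omega x_k$ is $1$-safe for large $k$. It tends to $0$, since by (2) every step along $\omega$ has $\frac M{12}\|h\|^3\le f(x_k)$. Lemma A.1(i) then gives
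$$c\|T_\omega x_k\|^2\le f(T_\omega x_k)\le f(x_k)\le C\|x_k\|^2 .$$
Along a diagonal subsequence, $T_\omega x_k/\|x_k\|$ converges to a vector $d^\omega$ for every $\omega$. We have $\|d^\emptyset\|=1$ and $q(d^\omega)\ge0$. Dividing (1) by $\|x_k\|$ and passing to the limit gives
$$d^{\omega S}-d^\omega\in\mathbb R^S,\qquad(Hd^{\omega S})_S=0.\tag{10}$$

**A subspace on which $q$ is positive.** Let $(v^\omega)$ be any family satisfying (10), and put $e=v^{\omega S}-v^\omega$. Then $H_Se=-(Hv^\omega)_S$. Since $H_S\succeq0$,
$$q(v^\omega)-q(v^{\omega S})=q(e)\ge\|(Hv^\omega)_S\|^2/\|H\|.$$
Let $\mathbb E_t$ denote the average over words of length $t$. Averaging over $S$, using the invertibility of $H$, and summing gives
$$q(v^\emptyset)\ge\mathbb E_t\,q(v^\omega)+c\sum_{j<t}\mathbb E_j\|v^\omega\|^2.\tag{11}$$

Let $V$ be the set of roots $v^\emptyset$ of families that satisfy (10) and $\mathbb E_t\|v^\omega\|^2\to0$. It is a linear subspace. It contains $d^\emptyset$, by (11) and $q(d^\omega)\ge0$. Letting $t\to\infty$ in (11) shows that $q$ is positive definite on $V$. Therefore $0\ne V\ne\mathbb R^n$.

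**The subspace splits $H$.** Let $\Pi$ be the projection onto $V$ that is orthogonal for the form $\langle H\cdot,\cdot\rangle$. It exists because $q$ is definite on $V$.

Take $e\in\mathbb R^S$, and a family as above with root $v^\emptyset=\Pi e$. The vector $v^S$ belongs to $V$, because it is the root of the family $(v^{S\omega})_\omega$. Hence
$$q(v^S)=\langle Hv^S,\Pi e\rangle=\langle Hv^S,e\rangle=0,$$
where the first and last equalities use (10). So $v^S=0$, and (10) gives $\Pi e\in\mathbb R^S$.

Thus $\Pi$ preserves every $\mathbb R^S$. Since $\tau<n$, intersecting these subspaces shows that it preserves every coordinate axis. So $V$ and its $H$-orthogonal complement are complementary, non-zero coordinate subspaces. This contradicts the irreducibility of $H$. ∎

### C.2 Proof of Theorem 4.3(b)

Here every $H_S$ is positive definite. Consider steps $h,h'$ from points $x,x'$ with the same block $S$. Put $d=x'-x$, $e=h'-h$ and $d^+=d+e$. Subtracting the two equations (1) and using the Lipschitz continuity of the Hessian gives
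$$\big\|(\nabla^2f(x)d^+)_S+\mu'h'-\mu h\big\|\le\tfrac{L_2}2\|d\|^2+L_2\|d\|\|h'\|.\tag{12}$$

**Every iterate has a density.** We have
$$\langle\mu'h'-\mu h,e\rangle=\tfrac{\mu+\mu'}2\|e\|^2+\tfrac{\mu'-\mu}2\big(\|h'\|^2-\|h\|^2\big)\ge\tfrac{\mu+\mu'}2\|e\|^2 .$$
Label the points so that $\|h'\|\le\|h\|$. Then $\|\mu'h'-\mu h\|\ge\frac M2\|h'\|(\|d\|-\|d^+\|)$. With $\kappa=M/2-L_2>0$, inequality (12) gives
$$\big(\kappa\|h'\|-\tfrac{L_2}2\|d\|\big)\|d\|\le\big(\|\nabla^2f(x)\|+\tfrac M2\|h'\|\big)\|d^+\| .$$

Cover $\{x:T_Sx\ne x\}$ by countably many bounded sets, on each of which $1/j\le\|h\|\le j$ and $L_2\cdot\mathrm{diam}\le\kappa/j$ for some integer $j$. On each such set, $T_S$ has a Lipschitz inverse. Elsewhere $T_S$ is the identity. Hence preimages of null sets are null, and every $x_k$ has a density.

**Two trajectories near the saddle.** Let $\rho=\|x\|+\|x'\|$ be small. Then $\|h\|,\|h'\|\le C\rho$, and so $\|\mu'h'-\mu h\|\le C\rho\|e\|$. By (12),
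$$\|(Hd^+)_S\|\le C\rho(\|d\|+\|e\|).$$
Since $H_Se=(Hd^+)_S-(Hd)_S$, it follows that $\|e\|\le C\|d\|$. Therefore
$$q(d^+)=q(d)-q(e)+2\langle Hd^+,e\rangle\le q(d)-c\|e\|^2+C\rho\|d\|^2.\tag{13}$$

Fix an infinite sequence of blocks $\sigma$ and a small $\varepsilon>0$. Let $Z(\sigma)$ be the set of initial points whose trajectory satisfies $\sum_k(k+1)\|x_k\|\le\varepsilon$.

Suppose that two distinct points of $Z(\sigma)$ differ by an eigenvector $d_0$ for $\lambda_{\min}(H)$. Let $d_k$ be the difference of their trajectories, and put
$$e_k=d_{k+1}-d_k,\qquad D_k=\|d_0\|^2+\sum_{j<k}\|e_j\|^2 .$$
By Cauchy–Schwarz, $\|d_j\|^2\le(j+1)D_k$ for $j\le k$. Summing (13), with $c\le|\lambda_{\min}(H)|$, gives
$$q(d_k)\le-cD_k+2C\varepsilon D_k\le-\tfrac c2\|d_0\|^2$$
for small $\varepsilon$. This contradicts $d_k\to0$. So $Z(\sigma)$ meets each line parallel to a fixed such eigenvector at most once, and it is null by Fubini's theorem.

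The iterate $x_j$ has a density and is independent of $\sigma_j=(S_j,S_{j+1},\dots)$. Hence $\mathbb P(x_j\in Z(\sigma_j))=0$ for every $j$. But by the geometric convergence in Lemma A.1(ii), almost every trajectory converging to $0$ has $x_j\in Z(\sigma_j)$ for large $j$. ∎

**Remark C.1.** The same argument shows that CD with $0<\eta<1/L_1$, started from a density, avoids every non-degenerate strict saddle for any $\tau$. For $\tau=1$ this is Theorem 3.2 of Chen et al. (2025). Indeed, the CD step has a Lipschitz inverse. It is monotone and satisfies (7), so Lemma A.1 applies. Finally, $e=-\eta(Hd)_S+O(\rho\|d\|)$ gives (13) with $c=2/\eta-L_1$, without any condition on $H_S$.

### C.3 Proofs of the corollaries

Non-degenerate critical points are isolated, so there are only countably many. Theorem 4.3 can therefore be applied to all of them at once.

*Proof of Corollary 4.4.* Let $H$ be the Hessian at a hidden saddle. Since $\tau=n-1$, every vector $d$ with $q(d)<0$ has full support.

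If $H$ were singular, adding a kernel vector to $d$ could cancel one coordinate without changing $q(d)$. If $H$ were reducible, one of its two parts would support a vector with $q<0$. Both are impossible, so $H$ is invertible and irreducible. The claim follows from Lemma 3.1 and Theorem 4.3(a). ∎

*Proof of Corollary 4.5.* Let $Z_\gamma$ be the set of $x$ at which some principal submatrix of $\nabla^2f(x)+\gamma I$, of any order, is singular. Each $x$ lies in $Z_\gamma$ for finitely many $\gamma$. So $Z_\gamma$ is null for almost every $\gamma$, and its image under the Lipschitz map $x\mapsto-\nabla f(x)-\gamma x$ is null too.

For $g$ outside this image, no critical point of the perturbed function lies in $Z_\gamma$. That function is coercive, so the iterates are bounded. By Lemma 3.1 they converge to a non-degenerate critical point, and by Theorem 4.3(b) this point is almost surely a local minimizer. ∎

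## D PROOF OF PROPOSITION 5.1

Let $r=\max(|y_1|,|y_2|)$ and $W=|u|+|v|+r|z|$. Below, "smaller" and "larger" refer to absolute values. Consider the open region where

- $0<r<r_0$ and $W<r^4$, and
- the ratio of the smaller $y$-coordinate to the larger one lies in $(-0.6,-0.4)$.

In this region $0.4r<|s|<0.6r$ and $|z|<r^3$. Constants depend on $\bar M$, but not on the small radius $r_0$.

**One step.** The second derivative $H$ along each coordinate is positive. With $g$ the corresponding partial derivative, the step is $h=-g/(H+\mu)$, where $0\le\mu\le\bar M|g|/(2H)$. The derivatives are as follows, and $y_2$ is symmetric to $y_1$.

| Coordinate | $g$ | $H$ | $\mu$ |
|---|---|---|---|
| $y_1$ | $y_1+y_2/2+zu+sz^2/8$ | $1+z^2/8$ | $O(r)$ |
| $u$ | $u-2v+sz+u^3$ | $1+3u^2$ | $O(W)$ |
| $v$ | $v-2u+v^3$ | $1+3v^2$ | $O(W)$ |
| $z$ | $su+s^2z/8+z^3$ | $s^2/8+3z^2$ | $O(W/r)=O(r^3)$ |

The respective updates are therefore
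$$y_1^+=-\tfrac12y_2+O(r^2),\qquad u^+=2v-sz+O(rW),$$
$$v^+=2u+O(rW),\qquad sz^+=-8u+O(rW).$$
For small $r_0$, the ratio condition is preserved. The value $r$ changes only when the larger $y$-coordinate is updated, and it is then multiplied by a factor in $(0.4,0.6)$. So each step multiplies $G=W/r^4$ by at most a constant.

**The reset.** Consider the following seven updates: the smaller $y$-coordinate, $v$, $z$, the larger $y$-coordinate, $u$, $v$, $z$.

After the first three, $v=2u+O(rW)$ and $sz=-8u+O(rW)$. Up to symmetry and errors $O(r^2)$, the fourth moves $y$ from $(t,-t/2)$ to $(t/4,-t/2)$. It thus multiplies $s$ by $-\frac12+O(r)$, so that $sz=4u+O(rW)$. The fifth gives
$$u^+=4u-4u+O(rW)=O(rW).$$
After the last two updates, $v$ and $sz$ are $O(rW)$ as well.

**Conclusion.** Let $\xi_i$ be the indicator that the $i$-th window of seven steps follows this sequence. The $\xi_i$ are independent, with mean $5^{-7}$. By the above, there is a constant $C_2>1$ such that a window starting with $G<1/C_2$ stays in the region and multiplies $G$ by at most $C_2r_0^{\xi_i}$.

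Choose $r_0$ so small that $\log C_2+5^{-7}\log r_0<0$. The random walk $\sum_{j<i}(\log C_2+\xi_j\log r_0)$ then has negative drift, so its supremum is finite almost surely.

Let $U$ be the part of the region where $G$ is below a sufficiently small threshold. From $U$, with probability at least $1-\delta$, every window starts with $G<1/C_2$. Almost surely infinitely many $\xi_i$ equal $1$, so on this event $r\to0$. Since $|u|,|v|<r^4$ and $|z|<r^3$, the iterates converge to the origin. ∎
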